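# METRIC REGULARITY OF GENERALIZED NASH EQUILIBRIA WITHOUT STRICT COMPLEMENTARITY: CONNECTEDNESS AND THE EXACT THRESHOLD FOR LIPSCHITZIAN SELECTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

By a theorem of Dontchev and Rockafellar, a metrically regular solution of a complementarity problem continues to a unique Lipschitzian branch under perturbations. We determine what becomes of both conclusions for Karush–Kuhn–Tucker systems of games with shared constraints and twice continuously differentiable data. Uniqueness turns into connectedness. In a small ball around a metrically regular solution, at most one component of a perturbed solution set stays away from the boundary; if the solution is isolated, the nearby solution sets are nonempty and connected. Existence of a branch depends on the degenerate constraints, that is, the active ones all of whose multipliers vanish. If $s$ of them are shared and $r$ are not, metric regularity guarantees a Lipschitzian branch when $s\le 1$ or $s+r\le 3$, whether or not the solution is isolated. For every other pair $(s,r)$ we construct a two-player linear-quadratic game with a unique, metrically regular equilibrium and no continuous selection of perturbed equilibria.

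**Key words:** generalized Nash equilibrium problem; shared constraints; constrained equation; metric regularity; nonisolated solution; Lipschitzian selection; topological degree.

**AMS subject classifications.** 47H11, 49J53, 90C31, 90C33, 91A10.

## 1 Introduction

We study solutions near $u=0$ of the constrained equation

$$\Phi(u)=w,\quad u\in K, \tag{1.1}$$

where $\Phi:\mathbb R^l\to\mathbb R^q$ is continuously differentiable, $\Phi(0)=0$, and $w$ is a perturbation. The cone $K=K_1\times\dots\times K_p$ has factors of three kinds: lines $\mathbb R$, half-lines $\mathbb R_+$, and the nonconvex cones

$$Y_k=\{(\sigma,\mu)\in\mathbb R_+\times\mathbb R^k_+\mid \sigma\mu=0\},\quad k\ge1 .$$

This is the local form of the Karush–Kuhn–Tucker (KKT) system of a generalized Nash equilibrium problem (GNEP) [9]. A factor $Y_k$ corresponds to a constraint imposed on $k$ players which is *degenerate*: its slack $\sigma$ and all its $k$ multipliers vanish at the reference solution. Throughout, $s$ is the number of factors $Y_k$ with $k\ge2$ (shared constraints), and $r$ is the number of factors $Y_1$ (individual constraints).

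Let $\mathcal S(w)$ be the solution set of (1.1). The solution $0$ is *metrically regular* if there is $\kappa>0$ such that

$$\operatorname{dist}(u,\mathcal S(w))\le\kappa\|\Phi(u)-w\|$$

for all $u\in K$ and $w$ near $0$. This is equivalent to the Aubin property of $\mathcal S$, and also to the Mordukhovich criterion

$$-(\Phi'(0))^{\mathrm T}y\in N_K(0)\ \Longrightarrow\ y=0, \tag{1.2}$$

where $N_K$ is the limiting normal cone [14, Theorem 9.43, Example 9.44].

When no constraint is shared, the KKT system is a mixed complementarity problem, and the Dontchev–Rockafellar theorem [6] applies: under metric regularity, the perturbed solution is locally unique and Lipschitzian in $w$. See [4, 16] for equilibrium problems, and [12] for an extension to cone reducible sets.

Shared constraints change the picture. Arutyunov and Izmailov [1] point out that a solution of a GNEP, unlike that of a complementarity problem, can be both metrically regular and nonisolated. Without strict complementarity, they decompose the system into branches and obtain stability for a cone of perturbations with nonempty interior from a rank condition on one branch. This raises the question of what metric regularity of the whole system says about its solutions. The following example shows what cannot be expected.

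**Example 1.1** Let $K=Y_2$ and $\Phi(\sigma,\mu)=\sigma-\mu^1-c\mu^2$, where $c=\pm1$. Criterion (1.2) holds in both cases. For $c=1$, the solution $0$ is isolated, but $\mathcal S(w)$ is a segment for every $w<0$. For $c=-1$, the set $\mathcal S(0)$ is a ray, and for $w>0$ the set $\mathcal S(w)$ consists of a ray and a separate point.

In Section 2 we prove that one form of uniqueness survives, for all $s$ and $r$. Let the solution be metrically regular, and let $\Phi$ be affine in the multipliers, as it is in any KKT system. Then, in a small ball, *at most one connected component of $\mathcal S(w)$ fails to reach the boundary*. In particular, an isolated metrically regular solution can spread into a continuum but cannot split. Nothing beyond metric regularity is assumed about convexity, monotonicity or the constraints. Connectedness cannot be improved to simple connectedness (Example 4.1).

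We then ask for a single-valued branch of solutions. The selection theorem for metrically regular mappings in [5] requires locally convex solution sets, so it does not apply. In Section 3 we show that metric regularity yields a Lipschitzian branch through $0$ whenever

$$s\le1\quad\text{or}\quad s+r\le3. \tag{1.3}$$

In Section 4 we apply these results to games, and show that for every pair $(s,r)$ violating (1.3), even a continuous branch may fail to exist. In the setting of [1, Section 4], with two players and shared constraints only, the threshold thus lies between three and four degenerate constraints.

Degree theory is a standard tool for stability of complementarity problems [10], and it underlies [12]. Facchinei [8] used it to prove connectedness for $P_0$-problems whose solution set has a bounded isolated component. Harder [11] combined the shape of the limiting normal cone to $Y_1$ with the Poincaré–Miranda theorem to derive stationarity conditions. Our main tool, Lemma 2.1, is related in spirit: it turns (1.2) into a degree formula that detects whether a given solution belongs to a given part of the solution set. For the structure of solution sets of GNEPs with generic data, see [7].

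Our notation is as follows. The closed Euclidean ball is $B(u,\rho)$, and $I$ is the identity matrix. We put $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$, componentwise for vectors. The $j$-th column of a matrix $M$ is $M_j$, and $M_{JJ}$ is a principal submatrix; the empty determinant equals $1$. We write $\deg(f,\Omega)$ for the Brouwer degree of $f$ on a bounded open set $\Omega$ with respect to $0$ [3, Chapter 1]. If $f:\mathbb R^p\to\mathbb R^p$ is continuous, positively homogeneous and vanishes only at $0$, then $\deg f$ is its degree on a ball around $0$. Such an $f$ is onto when $\deg f\ne0$.

## 2 Connectedness results

We first describe the three kinds of factors in a uniform way. Each $K_j$ is the union of the cones generated by two polytopes $\Delta_j^+$ and $\Delta_j^-$:

- for $K_j=\mathbb R$, take $\Delta_j^+=\{1\}$ and $\Delta_j^-=\{-1\}$;
- for $K_j=\mathbb R_+$, take $\Delta_j^+=\Delta_j^-=\{1\}$;
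- for $K_j=Y_k$, take $\Delta_j^+=\{(1,0)\}$ and $\Delta_j^-=\{(0,\mu)\mid\mu\ge0,\ \|\mu\|_1=1\}$.

Regard these polytopes as subsets of $\mathbb R^l$, and for $z\in\mathbb R^p$ set

$$\Lambda(z)=\sum_{j=1}^p\left(z_j^+\Delta_j^++z_j^-\Delta_j^-\right).$$

The polytopes $\Lambda(z)$ depend continuously on $z$, their union is $K$, and $\|u\|_1=\|z\|_1$ for $u\in\Lambda(z)$.

For $A\in\mathbb R^{q\times l}$ and $y\in\mathbb R^q$, define

$$\alpha_j(A,y)=\min_{e\in\Delta_j^+}\langle y,Ae\rangle,\qquad \beta_j(A,y)=\min_{e\in\Delta_j^-}\langle y,Ae\rangle,$$

$$\ell(A,y,z)=\min_{u\in\Lambda(z)}\langle y,Au\rangle=\sum_{j=1}^p\left(\alpha_j(A,y)z_j^++\beta_j(A,y)z_j^-\right).$$

We call $A$ *regular* if only $y=0$ satisfies, for every $j$, the condition

$$\alpha_j(A,y)\,\beta_j(A,y)=0\quad\text{or}\quad\min\{\alpha_j(A,y),\beta_j(A,y)\}\ge0. \tag{2.1}$$

This condition is closed and positively homogeneous in $y$, so regular matrices form an open set.

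Criterion (1.2) means exactly that $\Phi'(0)$ is regular. For a line, (2.1) says $\alpha_j=0$, and for a half-line it says $\alpha_j\ge0$. For $Y_k$, consider the regular normals at points with $\sigma>0$, at points with $\mu\ne0$, and at the origin. They give, respectively, the cases $\alpha_j=0$, $\beta_j=0$, and $\min\{\alpha_j,\beta_j\}\ge0$.

For $J\subset\{1,\dots,p\}$, let $\Gamma_J(A,y)\in\mathbb R^p$ have components $-\beta_j(A,y)$ for $j\in J$, and $\alpha_j(A,y)$ for $j\notin J$. The mapping $\Gamma_J(A,\cdot)$ is piecewise linear, and for regular $A$ it vanishes only at $0$. We say that $J$ is *compatible* with $z$ if $z_j\le0$ for $j\in J$ and $z_j\ge0$ for $j\notin J$.

**Lemma 2.1** *Let $\mathcal A$ be a convex set of regular matrices, and let $\bar A\in\mathcal A$. Let $\Omega\subset\mathbb R^p$ be bounded and open, and let $z^0\notin\partial\Omega$. Suppose that $y:\bar\Omega\to\mathbb R^q$ and $A:\bar\Omega\to\mathcal A$ are continuous, and*

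$$\ell(A(z),y(z),z)>\ell(A(z),y(z),z^0)\quad\forall\,z\in\partial\Omega. \tag{2.2}$$

*Then, for every $J$ compatible with $z^0$, the degree $\deg(\Gamma_J(\bar A,y(\cdot)),\Omega)$ equals $1$ if $z^0\in\Omega$, and $0$ otherwise.*

**Proof.** Since $\partial\Omega$ is compact, (2.2) persists when $z^0$ is moved slightly, with $y(\cdot)$ and $A(\cdot)$ unchanged. Hence we may assume that $z_j^0<0$ for $j\in J$ and $z_j^0>0$ for $j\notin J$.

Let $\alpha_j$ and $\beta_j$ be evaluated at $(A(z),y(z))$. For $t\in[0,1]$, define $\Psi^t:\bar\Omega\to\mathbb R^p$ by

$$\Psi^t_j(z)=\begin{cases}\alpha_j-t\,z_j^-\beta_j^+/z_j^0,& j\notin J,\\[2pt] -\beta_j+t\,z_j^+\alpha_j^+/|z_j^0|,& j\in J.\end{cases}$$

If $\Psi_j^t(z)=0$, then either one of $\alpha_j,\beta_j$ vanishes or both are positive, so (2.1) holds. By (2.2), $y(z)\ne0$ on $\partial\Omega$. Regularity of $A(z)$ therefore shows that $\Psi^t$ has no zeros on $\partial\Omega$. The mapping $\Psi^0=\Gamma_J(A(\cdot),y(\cdot))$ is deformed into $\Gamma_J(\bar A,y(\cdot))$, again without zeros on $\partial\Omega$, by moving $A(z)$ to $\bar A$ along a segment. It remains to compute the degree of $\Psi^1$.

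Suppose that $\Psi^1(z)=-\tau(z-z^0)$ for some $z\in\partial\Omega$ and $\tau\ge0$. The left-hand side of (2.2) minus its right-hand side is the sum of the numbers

$$\delta_j=\alpha_j\left(z_j^+-(z_j^0)^+\right)+\beta_j\left(z_j^--(z_j^0)^-\right).$$

If $z_jz_j^0\ge0$, then

$$\delta_j=\Psi_j^1(z)(z_j-z_j^0)=-\tau(z_j-z_j^0)^2\le0.$$

If $z_j<0<z_j^0$, then

$$\delta_j=-\alpha_jz_j^0+\beta_jz_j^-\le-z_j^0\Psi_j^1(z)=\tau z_j^0(z_j-z_j^0)\le0.$$

If $z_j^0<0<z_j$, then

$$\delta_j=\alpha_jz_j-\beta_j|z_j^0|\le|z_j^0|\Psi_j^1(z)=-\tau|z_j^0|(z_j-z_j^0)\le0.$$

This contradicts (2.2). Consequently, the linear homotopy between $\Psi^1$ and $z\mapsto z-z^0$ has no zeros on $\partial\Omega$, and the assertion follows. ∎

Write $u=(v,\mu)$, where $\mu$ collects the multiplier coordinates of all factors $Y_k$, and $v$ collects all other coordinates. We say that $\Phi$ is *affine in the multipliers* if

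$$\Phi(v,\mu)=\Phi(v,0)+G(v)\mu$$

for some matrix-valued mapping $G$. All points of $\Lambda(z)$ have the same part $v=v(z)$, which is continuous in $z$. Such a $\Phi$ is therefore affine on each $\Lambda(z)$.

Let $y_w(z)$ be the element of least norm in the polytope $\Phi(\Lambda(z))-w$. It is continuous in $z$, vanishes exactly when $\Lambda(z)$ meets $\mathcal S(w)$, and satisfies

$$\langle y_w(z),\Phi(u)-w\rangle\ge\|y_w(z)\|^2\quad\forall\,u\in\Lambda(z). \tag{2.3}$$

An *isolated part* of $\mathcal S(w)$ is a nonempty compact subset $Z$ which is open in $\mathcal S(w)$. Each set $\Lambda(z)\cap\mathcal S(w)$ is convex, so it either lies in $Z$ or misses $Z$. Thus the zero set of $y_w$ is the disjoint union of the compact set

$$\hat Z=\{z\mid\Lambda(z)\cap Z\ne\emptyset\}$$

and the closed set obtained in the same way from $\mathcal S(w)\setminus Z$. We put $d(Z)=\deg(y_w,\Omega)$, where $\Omega$ is any bounded open neighborhood of $\hat Z$ whose closure contains no other zeros of $y_w$.

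**Lemma 2.2** *Let $\Phi$ be affine in the multipliers, and let $\bar A=\Phi'(0)$ be regular. There is a neighborhood $U$ of $0$ with the following property. If, for some $w$, an isolated part $Z$ of $\mathcal S(w)$ lies in $U$, then $p=q$. Moreover, if $u^0\in\mathcal S(w)\cap U$, $u^0\in\Lambda(z^0)$, and $J$ is compatible with $z^0$, then*

$$d(Z)\,\deg\Gamma_J(\bar A,\cdot)=\begin{cases}1,&u^0\in Z,\\0,&u^0\notin Z.\end{cases} \tag{2.4}$$

**Proof.** Let $\mathcal A$ be a ball of regular matrices centered at $\bar A$. For $u=(v,\mu)$ and $u^0=(v^0,\mu^0)$ we have

$$\Phi(u)-\Phi(u^0)=\left(\int_0^1\frac{\partial\Phi}{\partial v}\big(v^0+t(v-v^0),\mu^0\big)\,dt,\ \ G(v)\right)(u-u^0). \tag{2.5}$$

The matrix in (2.5) does not depend on $\mu$. Choose $U=\{u\mid\|u\|_1<\varepsilon\}$ so small that this matrix belongs to $\mathcal A$ whenever $u,u^0\in U$.

Given $Z\subset U$, take $\Omega$ as in the definition of $d(Z)$, with $\|z\|_1<\varepsilon$ on $\bar\Omega$. Given $u^0$ and $z^0$, we have $z^0\notin\partial\Omega$, and $z^0\in\Omega$ if and only if $u^0\in Z$. Let $A(z)$ be the matrix in (2.5) for $v=v(z)$. By (2.3) and (2.5), for $z\in\partial\Omega$,

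$$\ell(A(z),y_w(z),z)>\langle y_w(z),A(z)u^0\rangle\ge\ell(A(z),y_w(z),z^0).$$

Lemma 2.1 shows that $\deg(\Gamma_J(\bar A,y_w(\cdot)),\Omega)$ equals the right-hand side of (2.4).

Apply this first with some $u^0\in Z$, so that the degree is $1$. If $p>q$, the range of $\Gamma_J(\bar A,\cdot)$ has empty interior in $\mathbb R^p$, which forces degree $0$. If $p<q$, then $y_w$ is a uniform limit on $\bar\Omega$ of smooth mappings omitting $0$. Their compositions with $\Gamma_J(\bar A,\cdot)$ have no zeros, so the degree is again $0$. Hence $p=q$. Since $\Gamma_J(\bar A,\cdot)$ vanishes only at $0$, the product formula for the degree now gives (2.4). ∎

We can now prove the first main result.

**Theorem 2.1** *Let $\Phi$ be continuously differentiable and affine in the multipliers, and let the solution $0$ be metrically regular. Then the following hold for every sufficiently small $\rho>0$.*

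(a) *For every $w\in\mathbb R^q$, at most one connected component of $\mathcal S(w)\cap B(0,\rho)$ is disjoint from $\partial B(0,\rho)$. If $p\ne q$, there is no such component.*

(b) *If $0$ is isolated in $\mathcal S(0)$, then $\mathcal S(w)\cap B(0,\rho)$ is nonempty and connected for all $w$ close enough to $0$.*

**Proof.** Let $B(0,\rho)\subset U$, with $U$ from Lemma 2.2. In a compact metric space, each component is the intersection of the open-and-closed sets containing it. Hence a component missing $\partial B(0,\rho)$ lies in an isolated part of $\mathcal S(w)$ contained in $U$, and two such components lie in disjoint isolated parts $Z_1,Z_2\subset U$. By Lemma 2.2, even one such component forces $p=q$.

Suppose there are two. Take $u^0\in Z_1$, and choose $z^0$ and $J$ for it. Applying (2.4) to $Z_1$ and to $Z_2$, we get

$$d(Z_1)\deg\Gamma_J(\bar A,\cdot)=1,\qquad d(Z_2)\deg\Gamma_J(\bar A,\cdot)=0,$$

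so $d(Z_2)=0$. But (2.4), applied to $Z_2$ with a point of $Z_2$, gives $d(Z_2)\ne0$. This proves (a).

For (b), let $\mathcal S(0)\cap B(0,\rho)=\{0\}$. By compactness, $\mathcal S(w)$ misses $\partial B(0,\rho)$ for small $w$. By metric regularity, it meets $B(0,\rho)$. Now apply (a). ∎

For linear mappings, rescaling $u$ and $w$ makes the conclusion global.

**Corollary 2.1** *If $\Phi(u)=Au$ with a regular matrix $A$, then every bounded solution set $\mathcal S(w)$ is connected.*

Example 1.1 with $c=-1$ shows that isolatedness cannot be dropped from Theorem 2.1(b), nor boundedness from Corollary 2.1.

## 3 Selection results

We begin with linear problems having an isolated solution, where Lemma 2.2 gives information on principal minors. The general case is then reduced to this one.

### 3.1 Linear problem with an isolated solution

In this subsection we assume that

$$A\text{ is regular},\qquad\ker A\cap K=\{0\},\qquad\text{no factor of }K\text{ is a line}. \tag{3.1}$$

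Apply Lemma 2.2 to $\Phi(u)=Au$, $w=0$ and $Z=\{0\}$. Every $J$ is compatible with $z^0=0$. Hence $p=q$, the number $d(\{0\})$ is nonzero, and all the mappings $\Gamma_J(A,\cdot)$ have the same nonzero degree. In particular, they are onto.

If some $K_j$ were a half-line, the mappings $\Gamma_\emptyset(A,\cdot)$ and $\Gamma_{\{j\}}(A,\cdot)$ would differ by the sign of one component and have opposite degrees. So each $K_j$ is a cone $Y_{k_j}$, and $p=s+r$. The linear mapping $\Gamma_\emptyset(A,\cdot)$ is invertible, so after a change of basis in $\mathbb R^q$ we can write

$$Au=\sigma-\sum_{j=1}^p\sum_{\nu=1}^{k_j}\mu_j^\nu M_j^\nu,\qquad M_j^\nu\in\mathbb R^p. \tag{3.2}$$

Put $h_j(y)=\max_\nu\langle y,M_j^\nu\rangle$. Then $\alpha_j=y_j$ and $\beta_j=-h_j(y)$, and (2.1) becomes

$$y_jh_j(y)=0\quad\text{or}\quad y_j>0>h_j(y). \tag{3.3}$$

Surjectivity of $\Gamma_J(A,\cdot)$ means that one can prescribe arbitrarily the values $h_j(y)$ for $j\in J$ together with $y_j$ for $j\notin J$.

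Call $M\in\mathbb R^{p\times p}$ a *representative matrix* if each column $M_j$ belongs to $\mathcal M_j=\operatorname{conv}\{M_j^1,\dots,M_j^{k_j}\}$. Choosing it amounts to fixing, constraint by constraint, the ratios between the players' multipliers. Rosen's normalized equilibria [15] use the same ratios for all constraints.

Recall that $M$ is an *S-matrix* if $M\lambda>0$ for some $\lambda\ge0$, and a *P-matrix* if all its principal minors are positive. If all principal submatrices of $M$ are S-matrices, the same is true of $M^{\mathrm T}$ [2, Section 3.9]. In that case,

$$\lambda\ge0,\ \lambda\ne0\quad\Longrightarrow\quad M\lambda\not\le0\ \text{ and }\ M^{\mathrm T}\lambda\not\le0. \tag{3.4}$$

**Lemma 3.1** *Let (3.1) hold, with $A$ written as in (3.2).*

(a) *Every nonempty principal submatrix of a representative matrix is an S-matrix.*

(b) *For every $J$ and $i\notin J$, there are columns $M_j\in\mathcal M_j$, $j\in J$, such that for every $M_i\in\mathcal M_i$ the principal minors indexed by $J\cup\{i\}$ and by $J$ have the same sign.*

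**Proof.** (a) Fix $L\ne\emptyset$. Let $A^L$ be obtained from (3.2) by retaining the equations and the factors indexed by $L$. Extending $y$ by zeros in (3.3) shows that $A^L$ is regular.

Suppose $A^Lu=0$ for some $u$ in the product of the retained factors, and put $J=\{j\in L\mid\mu_j\ne0\}$. Choose $y$ with $h_j(y)=-1$ on $J$, $y_j=1$ on $L\setminus J$, and $y_j=0$ outside $L$. Then $0=\langle y_L,A^Lu\rangle\ge\|u\|_1$. Hence $A^L$ satisfies (3.1), and $d(\{0\})\ne0$ for this subsystem.

For the subsystem and $z\ne0$, both $y_0(z)$ and $z^+-M_{LL}z^-$ belong to the convex set $A^L\Lambda(z)$, which does not contain $0$. So $z\mapsto z^+-M_{LL}z^-$ has nonzero degree and is onto. A preimage $z$ of $(-1,\dots,-1)$ satisfies $M_{LL}z^->0$.

(b) Put $L=J\cup\{i\}$. Choose $y$ with $h_i(y)=-1$, $h_j(y)=0$ on $J$, and $y_j=0$ outside $L$. Then $y\ne0$, and (3.3) holds for all $j\ne i$. It must fail for $i$, so $y_i<0$.

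For $j\in J$, pick $M_j\in\mathcal M_j$ with $\langle y,M_j\rangle=0$. For any $M_i\in\mathcal M_i$, the only nonzero component of $M_{LL}^{\mathrm T}y_L$ is the $i$-th one, and it equals $\langle y,M_i\rangle\le-1$. Multiplication by the adjugate gives

$$y_i\det M_{LL}=\langle y,M_i\rangle\det M_{JJ},$$

which proves the claim. ∎

**Proposition 3.1** *Under (3.1) and (1.3), some representative matrix is a P-matrix.*

**Proof.** Let $s\le1$, and let $M$ be any representative matrix. Every nonempty index set can be written as $J\cup\{i\}$, where $i\notin J$ and $\mathcal M_j$ is a singleton for all $j\in J$. Lemma 3.1(b) and induction on $|J|$ show that $M$ is a P-matrix.

It remains to treat $p=2$ and $p=3$. By Lemma 3.1(a), the $j$-th entry of each $M_j^\nu$ is positive. Rescaling the variables $\mu_j^\nu$ preserves (3.1) and changes the columns of representative matrices only by positive factors. We may therefore assume that all representative matrices have unit diagonal.

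By Lemma 3.1(b), for $i\ne j$ there is $c_{j,i}\in\mathcal M_j$ such that the choice $M_j=c_{j,i}$ makes the minor indexed by $\{i,j\}$ positive for all $M_i\in\mathcal M_i$. This settles $p=2$. Let $p=3$.

*Step 1: an initial matrix.* The matrix $M=(c_{1,2},c_{2,3},c_{3,1})$ has positive principal minors of orders one and two. If $\det M>0$, we are done, so let $\det M\le0$.

For any representative matrix, the adjugate $D$ satisfies $MD=DM=(\det M)I$. Its diagonal entries are the principal minors of $M$ of order two, and Jacobi's identity reads

$$D_{ii}D_{jj}-D_{ij}D_{ji}=\det M,\qquad i\ne j. \tag{3.5}$$

For our matrix this gives $D_{ij}D_{ji}\ge D_{ii}D_{jj}>0$. If all off-diagonal entries of $D$ were negative, then

$$\det D=D_{11}\det M-D_{22}D_{13}D_{31}-D_{33}D_{12}D_{21}+D_{12}D_{23}D_{31}+D_{13}D_{21}D_{32}<0,$$

whereas $\det D=(\det M)^2$. After renumbering, we thus have

$$D_{22}>0,\quad D_{33}>0,\quad D_{23}>0,\quad D_{32}>0. \tag{3.6}$$

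Any representative matrix satisfying (3.6) and $\det M\le0$ also satisfies

$$D_{12}<0,\qquad D_{21}<0. \tag{3.7}$$

Otherwise the second column or the second row of $D$ would violate (3.4).

*Step 2: a new first column.* We claim that there is $y\in\mathbb R^3$ with

$$y_1=1,\qquad y_j\le0,\quad h_j(y)\le0,\quad y_jh_j(y)=0,\quad j=2,3. \tag{3.8}$$

For $t>0$, consider the variational inequality on the triangle $\{\lambda=(\lambda_2,\lambda_3)\ge0\mid\lambda_2+\lambda_3\le t\}$ for the continuous mapping with components $-h_j(1,-\lambda)$, $j=2,3$. It has a solution by Brouwer's theorem. Thus there are $\lambda$ in the triangle and $\tau\ge0$ such that $h_j(1,-\lambda)\le\tau$, with equality when $\lambda_j>0$, and $\tau=0$ unless $\lambda_2+\lambda_3=t$.

If $\tau=0$ for some $t$, then $y=(1,-\lambda)$ satisfies (3.8). Otherwise, let $\bar\lambda$ be a limit point of $\lambda/t$ as $t\to\infty$, and let $L\neq\emptyset$ be its support. Then $h_j(0,-\bar\lambda)\ge0$ for $j\in L$. Columns attaining these maxima give a representative matrix with $M_{LL}^{\mathrm T}\bar\lambda_L\le0$, contrary to Lemma 3.1(a). This proves the claim.

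Regularity and (3.8) imply $h_1(y)>0$. Fix $c\in\mathcal M_1$ with $\langle y,c\rangle>0$.

*Step 3: a deformation.* Start from the matrix of Step 1. Move its second and third columns along segments to $c_{2,1}$ and $c_{3,1}$, and then move its first column along a segment to $c$. Denote this path of representative matrices by $M(t)$, $t\in[0,1]$.

The minors $D_{22}$ and $D_{33}$ stay positive. On the first leg they are affine in $t$ and positive at both ends; on the second leg they are positive by the choice of $c_{2,1}$ and $c_{3,1}$. By (3.5) and continuity, (3.6) holds on every initial interval on which $\det M(t)\le0$, and hence so does (3.7).

Suppose $\det M(t)\le0$ on all of $[0,1]$, and let $x$ be the second column of the adjugate of $M(1)$. Then $x_1<0$ and $x_2,x_3>0$. By (3.8) and the choice of $c$,

$$\langle y,M(1)x\rangle=\sum_{j=1}^3x_j\langle y,M_j(1)\rangle<0.$$

However, $\langle y,M(1)x\rangle=y_2\det M(1)\ge0$, a contradiction.

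Consequently, $t_*=\inf\{t\mid\det M(t)>0\}$ is well defined. At $t_*$ the determinant vanishes and (3.6), (3.7) hold. By (3.5), $D_{11}D_{22}=D_{12}D_{21}>0$, so $D_{11}>0$ as well. For $t$ close to $t_*$ with $\det M(t)>0$, the matrix $M(t)$ is a P-matrix. ∎

Let $M$ be such a matrix, with columns $M_j=\sum_\nu\theta_j^\nu M_j^\nu$ given by convex combinations. The linear complementarity problem

$$\sigma-M\lambda=w,\quad\sigma\ge0,\quad\lambda\ge0,\quad\langle\sigma,\lambda\rangle=0$$

has a unique solution for every $w$, and this solution is Lipschitzian and positively homogeneous in $w$ [2, Sections 3.3 and 7.3]. Setting $\mu_j^\nu=\theta_j^\nu\lambda_j$ gives a right inverse of $A$ with values in $K$ and with the same two properties.

### 3.2 Nonlinear problem with a possibly nonisolated solution

To remove isolatedness, we pass from $K$ to its radial cone at a nonzero solution of the linearized problem. Radial cones at directions are used for convex $K$ in [1].

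**Lemma 3.2** *Let $A$ be regular, and let (1.3) hold. Then there is a Lipschitzian, positively homogeneous mapping $R:\mathbb R^q\to K$ such that $AR(w)=w$ for all $w$.*

**Proof.** Write $K=\mathbb R^{n}\times\tilde K$, where no factor of $\tilde K$ is a line, and split $A=(A_1,A_2)$ accordingly. We use induction on the number of coordinates of $\tilde K$. If there are none, regularity means that $A$ is onto, and a linear right inverse exists.

Suppose first that some $\bar v\in\ker A\cap K$ has a nonzero component in $\tilde K$. Near $\bar v$, the cone $K$ coincides with $\bar v+K'$, where $K'$ differs from $K$ only in the factors of $\tilde K$ in which $\bar v$ is nonzero. Such a half-line becomes a line. Such a factor $Y_k$ becomes a product of lines and at most $k-1$ half-lines, after the identically vanishing coordinates are deleted.

Thus $K'$ has fewer coordinates outside its lines, and it still satisfies (1.3). Regularity is inherited because $N_K(\bar v)\subset N_K(0)$. By induction there is a right inverse $R'$ with values in $K'$. For $C>0$ large enough,

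$$R(w)=C\|w\|\bar v+R'(w)$$

takes values in $K$ and has the required properties.

Suppose now that no such $\bar v$ exists. Let $\Pi$ be the orthogonal projector onto $(\operatorname{im}A_1)^\perp$, and regard $\Pi A_2$ as an operator into this subspace. It has no nonzero zeros in $\tilde K$. It is regular for $\tilde K$, since (2.1) for the lines says precisely that $A_1^{\mathrm T}y=0$. So (3.1) holds, and Section 3.1 provides a right inverse $\tilde R$ of $\Pi A_2$ with values in $\tilde K$. With $A_1^\dagger$ denoting the pseudoinverse, set

$$R(w)=\left(A_1^\dagger\big(w-A_2\tilde R(\Pi w)\big),\ \tilde R(\Pi w)\right).$$

Since $w-A_2\tilde R(\Pi w)\in\operatorname{im}A_1$, we have $AR(w)=w$. ∎

**Theorem 3.1** *Let $\Phi$ be continuously differentiable, let the solution $0$ be metrically regular, and let (1.3) hold. Then there is a Lipschitzian mapping $u(\cdot)$ on a neighborhood of $0$ in $\mathbb R^q$ such that $u(0)=0$ and $u(w)\in\mathcal S(w)$.*

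**Proof.** Take $R$ from Lemma 3.2 for $A=\Phi'(0)$, and put $\omega(\xi)=\Phi(R(\xi))-\xi$. Then $\omega(0)=0$, and $\omega$ has Lipschitz constant at most $1/2$ on some ball $B(0,2\varepsilon)$. For $\|w\|\le\varepsilon$, the mapping $\xi\mapsto w-\omega(\xi)$ is a contraction of this ball into itself. Its fixed point $\xi(w)$ is Lipschitzian in $w$ with constant $2$, and $\xi(0)=0$. Take $u(w)=R(\xi(w))$. ∎

## 4 Generalized Nash equilibrium problem

Consider a game with $N$ players and joint strategy $x=(x^1,\dots,x^N)\in\mathbb R^n$. Each constraint $i=1,\dots,m$ is imposed on a nonempty set $\mathcal P_i$ of players. It is *shared* if $k_i=|\mathcal P_i|\ge2$, and *individual* otherwise. Under the perturbation $w=(a,b)$, player $\nu$ solves

$$\operatorname{minimize}_{x^\nu}\ f_\nu(x)-\langle a^\nu,x^\nu\rangle\quad\text{subject to}\quad g_i(x)\le b_i\ \text{ for all }i\text{ with }\nu\in\mathcal P_i.$$

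As in [1], all players sharing a constraint see the same $b_i$. With slack variables, the KKT system is

$$\begin{gathered}\nabla_{x^\nu}f_\nu(x)+\sum_{i:\,\nu\in\mathcal P_i}\mu_i^\nu\nabla_{x^\nu}g_i(x)=a^\nu,\quad\nu=1,\dots,N,\\ g_i(x)+\sigma_i=b_i,\quad(\sigma_i,\mu_i)\in Y_{k_i},\quad i=1,\dots,m.\end{gathered} \tag{4.1}$$

Let $\mathcal S(w)$ now be its solution set in the variables $u=(x,\sigma,\mu)$, and let $\bar u\in\mathcal S(0)$.

Near $\bar u$, and after a translation, (4.1) has the form (1.1), with $\Phi$ affine in the multipliers. The variable $x$ contributes $n$ lines to $K$. An inactive constraint contributes one line, and a constraint with $\bar\mu_i\ne0$ contributes $k_i$ lines or half-lines. A degenerate constraint, one with $(\bar\sigma_i,\bar\mu_i)=0$, contributes $Y_{k_i}$. Since $q=n+m$,

$$p-q=\sum_{i:\,\bar\mu_i\ne0}(k_i-1).$$

Theorems 2.1 and 3.1 therefore give the following.

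**Theorem 4.1** *Let all $f_\nu$ and $g_i$ be twice continuously differentiable, and let $\bar u\in\mathcal S(0)$ be metrically regular. Then the following hold, with $\rho>0$ any sufficiently small number.*

(a) *For every $w$, at most one connected component of $\mathcal S(w)\cap B(\bar u,\rho)$ misses the boundary of the ball. If some shared constraint has a nonzero multiplier at $\bar u$, every component reaches the boundary.*

(b) *If $\bar u$ is isolated in $\mathcal S(0)$, then $\mathcal S(w)\cap B(\bar u,\rho)$ is nonempty and connected for all $w$ close enough to $0$.*

(c) *If at most one shared constraint is degenerate at $\bar u$, or at most three constraints are degenerate in total, then $\mathcal S$ has a Lipschitzian selection $u(\cdot)$ near $w=0$ with $u(0)=\bar u$.*

The last result shows that the restriction in (c) is exact.

**Theorem 4.2** *Let $s\ge2$ and $r\ge0$ be integers with $s+r\ge4$. There is a two-player game with $s$ shared and $r$ individual linear constraints, in which each objective is quadratic and strongly convex in the player's own variables, with the following properties. The unperturbed system (4.1) has exactly one solution, this solution is metrically regular, and all constraints are degenerate at it. Nevertheless, for $a=0$, equilibria cannot be chosen continuously in $b$ on any neighborhood of $b=0$.*

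**Proof.** *The game.* Let first $s+r=4$, and set

$$M^1=\begin{pmatrix}1&-1&0&0\\0&1&3&0\\0&0&1&-1\\3&0&0&1\end{pmatrix},\qquad M^2=\begin{pmatrix}1&-1&3&0\\0&1&-3&0\\3&0&1&-1\\-3&0&0&1\end{pmatrix}.$$

Player $\nu$ controls $x^\nu=(\xi^\nu,\eta^\nu)\in\mathbb R^4\times\mathbb R^4$, and

$$f_1(x)=\tfrac12\|\xi^1\|^2+\tfrac12\|\eta^1-(M^2-2I)\xi^2\|^2,$$

$$f_2(x)=\tfrac12\|\xi^2\|^2+\tfrac12\|\eta^2-(M^1-2I)\xi^1\|^2,$$

$$g(x)=\xi^1+\eta^1+\xi^2+\eta^2.$$

Constraints 1 and 3 are shared. Of constraints 2 and 4, exactly $r$ are imposed on the first player only, and for those we set $\mu_i^2=0$. Columns 2 and 4 of the two matrices coincide, so the argument below does not depend on this choice.

The stationarity equations determine $x$ as a linear function of $(a,\mu^1,\mu^2)$. Substitution reduces (4.1) to

$$\sigma-M^1\mu^1-M^2\mu^2=b-Ta,\qquad(\sigma_i,\mu_i)\in Y_{k_i},\quad i=1,\dots,4, \tag{4.2}$$

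with a fixed matrix $T$. Let $A$ be the operator on the left-hand side; it has the form (3.2). Regularity of $A$ implies the Aubin property for (4.2), and hence for (4.1).

The players' problems are convex with linear constraints, so equilibria are exactly the $x$-parts of solutions of (4.1). For $a=0$ we have $\mu^\nu=-\xi^\nu$. A continuous choice of equilibria would therefore give a continuous choice of solutions of (4.2).

*Uniqueness.* Put $\lambda=\mu^1+\mu^2$, and let $a=0$ and $b_2=b_4=0$. The second and fourth complementarity conditions give $\lambda_2=3(\mu_3^2-\mu_3^1)^+$ and $\lambda_4=3(\mu_1^2-\mu_1^1)^+$. The other two then become

$$\lambda_1=\left(-b_1-3\min\{\mu_3^1,\mu_3^2\}\right)^+,\qquad\lambda_3=\left(-b_3-3\min\{\mu_1^1,\mu_1^2\}\right)^+. \tag{4.3}$$

For $b=0$ we obtain $\lambda=0$ and $\sigma=0$. Thus the only solution is zero, and all constraints are degenerate at it.

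*Regularity.* Here

$$\begin{aligned}h_1(y)&=y_1+3\max\{y_4,\,y_3-y_4\},&\qquad h_2(y)&=y_2-y_1,\\ h_3(y)&=y_3+3\max\{y_2,\,y_1-y_2\},&\qquad h_4(y)&=y_4-y_3.\end{aligned}$$

Let $y$ satisfy (3.3) for all $j$. If $y_1>0$ and $y_3>0$, then $h_1(y)>0$, and (3.3) fails for $j=1$. By symmetry we may therefore assume $y_1\le0$.

Condition (3.3) for $j=2$ gives $y_2\in\{0,y_1\}$. Hence $h_3(y)=y_3$, which forces $y_3=0$. Then $h_4(y)=y_4$ forces $y_4=0$, and $h_1(y)=y_1$ forces $y_1=0$. So $y=0$, and $A$ is regular.

*Absence of a continuous selection.* Let $a=0$, and suppose that a solution $(\sigma,\mu^1,\mu^2)$ of (4.2) depends continuously on $b$ in a sphere $\Sigma\subset\mathbb R^4$ centered at $0$. Define $z:\Sigma\to\mathbb R^4\setminus\{0\}$ by $z(b)=\sigma-\lambda$, and put $\psi(z)=z^+-M^1z^-$.

By uniqueness, the convex set $A\Lambda(z)$ does not contain $0$ when $z\ne0$. In particular, $\psi$ vanishes only at $0$. Both $b$ and $\psi(z(b))$ belong to $A\Lambda(z(b))$, so $\psi\circ z$ is homotopic in $\mathbb R^4\setminus\{0\}$ to the inclusion of $\Sigma$. It follows that $z$ is not homotopic to a constant in $\mathbb R^4\setminus\{0\}$.

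On the other hand, the vector $\bar y=(2,1,-2,-1)$ satisfies

$$(M^1)^{\mathrm T}\bar y=(M^2)^{\mathrm T}\bar y=(-1,-1,1,1).$$

Hence (4.2) implies

$$\langle\bar y,b\rangle=(2\sigma_1+\sigma_2+\lambda_1+\lambda_2)-(2\sigma_3+\sigma_4+\lambda_3+\lambda_4). \tag{4.4}$$

Identify $z$ with the pair of complex numbers $\zeta_1=z_1+\mathrm iz_2$ and $\zeta_2=z_3+\mathrm iz_4$. By (4.4), $\zeta_1$ has no zeros on the closed hemisphere $\Sigma_1=\{b\in\Sigma\mid\langle\bar y,b\rangle\ge0\}$, and $\zeta_2$ has no zeros on the opposite closed hemisphere $\Sigma_2$.

A hemisphere is simply connected, so $\zeta_k=e^{\varphi_k}$ on $\Sigma_k$ with a continuous $\varphi_k$. Extend $\varphi_1$ and $\varphi_2$ continuously to $\Sigma$. The homotopy

$$\left(e^{-t\varphi_1}\zeta_1,\ e^{-t\varphi_2}\zeta_2\right),\qquad t\in[0,1],$$

avoids $0$. At $t=1$, every value has at least one coordinate equal to $1$, so a further linear homotopy to the constant $(1,1)$ also avoids $0$. Thus $z$ is homotopic to a constant, a contradiction.

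*More constraints.* If $s+r>4$, replace $M^\nu$ by $\operatorname{diag}(M^\nu,I)$ of order $s+r$. Keep constraints 1 and 3 shared, and make any $r$ of the others individual. The added equations in (4.2) are decoupled from the first four, and $h_j(y)=y_j$ for $j>4$. All three conclusions persist. ∎

The same game shows that the connected sets in Theorem 4.1(b) can have holes.

**Example 4.1** Take the game above with $s=r=2$, and let $a=0$ and $b=(-1,0,-1,0)$. A solution is determined by the pairs $\mu_1,\mu_3\in\mathbb R_+^2$, which are subject to (4.3). For $i=1,3$, put $\pi_i=\min\{\mu_i^1,\mu_i^2\}$ and $\delta_i=\mu_i^1-\mu_i^2$.

For solutions with $\pi_1,\pi_3\le1/3$, equations (4.3) give

$$5\pi_1=1+2|\delta_1|-3|\delta_3|,\qquad5\pi_3=1-3|\delta_1|+2|\delta_3|.$$

These solutions are parametrized by the polygon in the $(\delta_1,\delta_3)$-plane on which both right-hand sides are nonnegative. It is homeomorphic to a closed disc.

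The solutions with $\pi_1>1/3$ are $\mu_3=0$, $\mu_1=(\theta,1-\theta)$ with $1/3<\theta<2/3$. They form an arc attached to the disc at the points $(\pm1/3,0)$. The solutions with $\pi_3>1/3$ form a second arc, attached at $(0,\pm1/3)$.

The equilibrium set is therefore connected and homotopy equivalent to a figure eight. By homogeneity, this holds for arbitrarily small perturbations of the unique, metrically regular equilibrium $x=0$.
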